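# Once Log-Concave, How Often Log-Concave?

Claude

*Autonomous unpublished manuscript*

## Abstract

Saremi, Park and Bach sample a distribution on $\mathbb R^d$ by drawing Gaussian measurements one at a time at a fixed noise level. They summarize their guarantee, proved under a compactness assumption, as "once log-concave, always log-concave". We ask how much of this principle holds for an arbitrary target. Read literally, it holds only in dimension one. It becomes true when the noise variance is multiplied by $d$, and in every dimension this factor is the smallest possible. Along the trajectory of the sampler, much more is true. For every target and every noise level, the expected total variation distances from the conditionals to log-concave densities of condition number two sum to $O(\sqrt d)$ over the whole infinite chain. The errors of a Langevin inner loop run for logarithmic time obey the same bound. The order $\sqrt d$ for log-concave approximation is optimal, even when the first conditional is strongly log-concave.

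## 1 Introduction

Log-concave densities are the best understood targets for Markov chain Monte Carlo, so it is attractive to reduce other sampling problems to them. Saremi, Park and Bach (2023) do this by **measurement accumulation**. For $X\sim p$, they consider $Y_m=X+N_m$ with independent $N_m\sim\mathcal N(0,\sigma^2I)$, and draw the measurements in turn from
$$\pi_m(y_m):=p(y_m\mid y_{1:m-1}).$$
The output is the **jump** $\hat x_m=\mathbb E[X\mid y_{1:m}]$. When $X$ is a bounded vector plus Gaussian noise, they bound the Hessian of $\log\pi_m$ by a quantity that does not increase with $m$. If that bound certifies the first step, it certifies all the others.

This is a statement about an upper bound, and it leaves a question about the chain itself. **If the first conditional is log-concave, must the others be? If not, how many can fail?**

The answer depends on what counts as a failure. If log-concavity is required at every point, almost every step can fail, and preventing this costs a factor of exactly $d$ in noise variance. If we only need to be close to a log-concave density along the histories that occur, the worst-case number of failures is of order $\sqrt d$.

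The results are organized as follows.

- Section 2 shows that the trace of the posterior covariance is **monotone** in the number of measurements, when we compare histories with the same jump.
- Section 3 shows that "once" at variance $\sigma^2$ gives "always" at variance $d\sigma^2$, and that the constant $d$ is **sharp** (Theorem 1). Asymptotically, half of this loss can occur at the second measurement (Theorem 2).
- Section 4 contains the main result. With no assumption on $p$ or $\sigma$, the expected total distance to log-concavity after step $M$ is $O(\min\{\sqrt d,d/M\})$ (Theorem 3). For $M\le cd$ this is **optimal**, even if the first $M$ conditionals are strongly log-concave (Theorem 4). The upper bound also holds for a Langevin inner loop (Proposition 2).

### 1.1 Related Work

Measurement accumulation is **stochastic localization** (Eldan, 2013) observed at equally spaced times. Related reductions to log-concave sampling are due to Grenioux et al. (2024) and Wainwright (2026). The latter uses a uniform bound on the posterior covariance at each noise level. Such bounds can fail at every level, even for light-tailed targets (Brigati and Pedrotti, 2025).

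The growth of covariance under **Gaussian tilts** has been studied for log-concave measures. Bizeul (2023) passes from linear to Gaussian tilts with a dimension-dependent loss, using a recentring similar to that of Section 2. Gao, Ji and Liu (2026) find the worst inflation, $\Theta(d^{2/5})$, for isotropic log-concave measures. Our measures are arbitrary. In dimension one, monotonicity of the posterior variance at a fixed posterior mean is known from filtering (Ekström and Vaicenavicius, 2016).

Theorem 3 spends a **variance budget** that is standard in the analysis of diffusion models (Benton et al., 2024). Chen et al. (2026) use this budget and adaptive steps to sample with $\tilde O(\sqrt d)$ score queries, matching the lower bound of Xun and Price (2026). Gao and Jiao (2026) use it to bound the time during which the Hessian is large at the current point. Both Xun–Price and Gao–Jiao build hard examples from codes, and the latter exploit the moment when one codeword holds half of the posterior mass. We use that mechanism too.

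Our results differ from these in three ways. **(I)** They concern the shape of the entire conditional law, which neither a query bound nor a Hessian at one point determines. **(II)** The error is linear in the budget, whereas Gaussian approximation gives its square root. This makes the infinite sum converge and removes all logarithms and moment assumptions. **(III)** Our hard examples are exactly log-concave at the start of the chain.

**Notation.** The target $p$ is any probability measure on $\mathbb R^d$, $\gamma$ is the standard Gaussian measure, and $c,C$ are positive absolute constants. A density $e^{-U}$ is *well-conditioned* if $\nabla U$ is Lipschitz and $aI\preceq\nabla^2U\preceq2aI$ almost everywhere, for some $a>0$. For $t>0$ and $h\in\mathbb R^d$, set
$$p_{t,h}(dx)\propto e^{\langle h,x\rangle-t\|x\|^2/2}\,p(dx),\qquad \Sigma_t(h)=\operatorname{cov}(p_{t,h}),\qquad V(t)=\sup_h\lambda_{\max}(\Sigma_t(h)).$$

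## 2 Monotonicity at equal jumps

The posterior of $X$ given $y_{1:m}$ is $p_{t,h}$, with $t=m/\sigma^2$ and $h=\sigma^{-2}\sum_{i\le m}y_i$. Differentiating under the integral gives
$$\nabla^2\log\pi_m(y_m)=-\sigma^{-2}I+\sigma^{-4}\Sigma_t(h).$$
As $y_m$ varies, $h$ covers $\mathbb R^d$. So, whatever the history,
$$\pi_m\text{ is log-concave}\iff V(m/\sigma^2)\le\sigma^2, \tag{2.1}$$
and $\pi_m$ is well-conditioned if $V(m/\sigma^2)\le\sigma^2/2$.

Saremi, Park and Bach show that the posterior covariance decreases on average, and observe that it need not decrease along a given history. A pointwise comparison does hold between histories that share a jump.

**Proposition 1.** *Let $0<s<t$ and $h\in\mathbb R^d$. There is $g$ such that $\mu=p_{s,g}$ and $\nu=p_{t,h}$ have the same mean, and then*
$$\frac{t-s}{2}\bigl(\operatorname{tr}\Sigma_s(g)-\operatorname{tr}\Sigma_t(h)\bigr)=\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\nu). \tag{2.2}$$
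*Consequently $\sup_h\operatorname{tr}\Sigma_t(h)$ is nonincreasing in $t$, and $V(t)\le d\,V(s)$.*

*Proof.* Let $a$ be the mean of $\nu$, and let $E$ be the linear space parallel to the affine hull of the support of $p$. For nonzero $u\in E$, the variable $\langle u,X-a\rangle$ is centered and nonconstant under $\nu$. It is therefore positive with positive $p$-probability. Hence the finite convex function
$$g\mapsto\log\int e^{\langle g,x-a\rangle-s\|x\|^2/2}\,p(dx)$$
tends to infinity along every ray of $E$, and has a minimizer there. At the minimizer, $p_{s,g}$ has mean $a$.

Now $\log(d\nu/d\mu)$ equals $-\frac{t-s}2\|x-a\|^2$ plus an affine function. Integrating it against $\nu-\mu$ removes the affine part and gives (2.2). ∎

Thus "once log-superharmonic, always log-superharmonic" is true for every target: $\Delta\log\pi_1\le0$ everywhere implies $\Delta\log\pi_m\le0$ everywhere. In dimension one this is the original principle.

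## 3 The price of "always"

Passing from the trace to the largest eigenvalue costs a factor $d$. None of it can be recovered.

**Theorem 1 (Once at $\sigma_0^2$, always at $d\sigma_0^2$).**

1. *Suppose that $p*\mathcal N(0,\sigma_0^2I)$ is log-concave. If $\sigma^2\ge d\sigma_0^2$, then every $\pi_m$ is log-concave.*
2. *For every $d$ and every $0<\kappa<d$, there is a finitely supported $p$ such that $p*\mathcal N(0,I)$ is strongly log-concave, yet for each $\sigma^2\le\kappa$ only finitely many $\pi_m$ are log-concave.*

*Proof.* For the first part, let $t=m/\sigma^2$. If $t\ge\sigma_0^{-2}$, Proposition 1 and (2.1) give $V(t)\le d\sigma_0^2\le\sigma^2$. If $t<\sigma_0^{-2}$, then $p*\mathcal N(0,t^{-1}I)$ is a convolution of log-concave densities. It is therefore log-concave, and $V(t)\le1/t\le\sigma^2$. The second part is proved in Section 3.1. ∎

In particular, a target admits a fully log-concave chain at some noise level if and only if one of its Gaussian smoothings is log-concave. The next result says how quickly the loss can appear.

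**Theorem 2.** *For $d,m\ge2$, let $\Lambda_{d,m}$ be the supremum of $V(m/\sigma^2)/\sigma^2$ over all $p$ and $\sigma$ for which $\pi_1$ is log-concave. Then*
$$\Bigl(1-\frac1m\Bigr)d-C\sqrt{d\log d}\;\le\;\Lambda_{d,m}\;\le\;\Bigl(1-\frac1m\Bigr)d+\frac{1+\log d}{m}.$$

See Appendix A for the proof. Log-concavity of $\pi_m$ requires the ratio to be at most one, and it can be about $d/2$ already for $m=2$.

### 3.1 Example: A squeezed hypercube

Let $u=(1,\dots,1)/\sqrt d$ and $A=(1-\eta)(I-\eta uu^\top)$, with $0<\eta<1$. For $\xi\in\{\pm1\}^d$, give the point $A\xi$ a probability proportional to $e^{\|A\xi\|^2/2}$.

Under $p_{1,h}$ the signs $\xi_i$ are independent, so $\Sigma_1(h)\preceq AA^\top\preceq(1-\eta)^2I$. Hence $p*\mathcal N(0,I)$ is strongly log-concave. Under $p_{t,0}$ the law of $\xi$ is proportional to
$$\exp\Bigl(\frac{\beta_t}{2d}\Bigl(\sum_i\xi_i\Bigr)^2\Bigr),\qquad\beta_t=(t-1)(1-\eta)^2(2\eta-\eta^2).$$
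This is a Curie–Weiss model that cools as measurements accumulate. As $t\to\infty$ it concentrates equally on $\pm(1,\dots,1)$, so
$$\Sigma_t(0)\to(1-\eta)^4d\,uu^\top.$$
Choosing $(1-\eta)^4d>\kappa$ and applying (2.1) proves the second part of Theorem 1.

**Remark 1 (Only the trace is monotone).** Let $\|\cdot\|_*$ be a unitarily invariant norm with $\|uu^\top\|_*=1$, and suppose that $\sup_h\|\Sigma_t(h)\|_*$ is nonincreasing for every target. The example forces $\|I\|_*\ge d$. Averaging over rotations then gives $\|\Sigma\|_*\ge\operatorname{tr}\Sigma$ for all $\Sigma\succeq0$, and the triangle inequality gives equality.

## 4 Chain of almost log-concave Markov chains

The failures in Section 3 may occur at points that the sampler hardly ever visits. How many of the conditionals that it meets are far from log-concave? We first treat a single step, with $\sigma=1$.

Let $X$ be centered with finite second moment, let $\pi$ be the density of $Y_1$, and put
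$$\varepsilon_1=\mathbb E\|\hat x_1\|^2,\qquad\varepsilon_2=\mathbb E\|\hat x_2-\hat x_1\|^2.$$
These numbers measure how far the next two measurements move the jump.

**Lemma 1.** *There is a well-conditioned density $q$ with $\mathrm{TV}(\pi,q)\le1100(\varepsilon_1+\varepsilon_2)$.*

**Lemma 2.** *If $dW_s=\nabla\log\pi(W_s)\,ds+\sqrt2\,dB_s$ and $W_0\sim\gamma$, then $\mathrm{TV}(\operatorname{Law}(W_T),\pi)\le3\varepsilon_1+e^{-T/2}$.*

Both lemmas are proved in Appendix B. They say that a step can be hard only if the jump is about to move. Since the jump is a martingale, it cannot move often.

Let $D_m$ be the infimum of $\mathrm{TV}(\pi_m,q)$ over well-conditioned $q$. It is a function of the random history $Y_{1:m-1}$.

**Theorem 3 (Almost always log-concave).** *For every probability measure $p$ on $\mathbb R^d$, every $\sigma>0$ and every integer $M\ge1$,*
$$\sum_{m\ge1}\mathbb E D_m\le C\sqrt d,\qquad\sum_{m>M}\mathbb ED_m\le\frac{Cd}{M}.$$

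*Proof.* Rescale so that $\sigma=1$. The sequence $\hat x_m-Y_1=-\mathbb E[N_1\mid Y_{1:m}]$ is a square-integrable martingale, even if $p$ has no moments. Put $\Delta_m=\mathbb E\|\hat x_m-\hat x_{m-1}\|^2$ for $m\ge2$. Orthogonality of the increments, followed by comparison of $\hat x_M$ with the empirical mean $\overline Y_{1:M}$, gives
$$\sum_{m>M}\Delta_m\le\mathbb E\|X-\hat x_M\|^2\le\mathbb E\|X-\overline Y_{1:M}\|^2=\frac dM. \tag{4.1}$$
Apply Lemma 1 to the law of $X-\hat x_{m-1}$ given $Y_{1:m-1}$, which has all moments. Averaging over the history gives
$$\mathbb ED_m\le1100(\Delta_m+\Delta_{m+1}).$$
The second claim follows from (4.1). For the first, use $D_m\le1$ for $m\le M=\lceil\sqrt d\rceil$. ∎

**Remark 2.** Replacing $\pi_m$ by $\mathcal N(\hat x_{m-1},\sigma^2I)$ would not prove the theorem. For $p=\gamma$ and $\sigma=1$, the error of that approximation is of order $\min\{1,\sqrt d/m\}$, which is not summable.

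### 4.1 Example: Staggered codes

Theorem 3 does not use log-concavity of the first step. In the worst case, even a long initial run of log-concave steps does not improve its order.

**Theorem 4.** *Let $d\ge C$, $1\le M\le cd$ and $\sigma=1$. There is a target on $\mathbb R^d$ such that:*

1. *$\pi_1,\dots,\pi_M$ are well-conditioned for every history;*
2. *the expected number of $m>M$ for which $\pi_m$ is at total variation distance at least $1/100$ from every log-concave density is at least $c\min\{\sqrt d,\,d/M\}$.*

The proof is in Appendix B.3. We split the coordinates into blocks of length $n\asymp\max\{M,\sqrt d\}$. Each block carries a codeword, mixed with a small Gaussian component that keeps the early conditionals exactly log-concave. After about $n$ measurements the codeword becomes identifiable. Around that time the block has a constant expected number of steps with a bimodal marginal. Scaling the blocks differently spreads these steps apart, producing about $\min\{n,d/n\}$ failures.

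### 4.2 Algorithm: Langevin inner loop for an arbitrary target

The density $q$ of Lemma 1 need not be computed. By Lemma 2, the inner loop can run on the true conditional, provided that it starts near the current jump.

> **Algorithm 1.** Input: $\sigma$, $M$ and the running mean $\overline Y_{1:M}$. For $m=M+1,M+2,\dots$:
>
> 1. Draw $W_0\sim\mathcal N(\hat x_{m-1},\sigma^2I)$.
> 2. Run $dW_s=\nabla\log\pi_m(W_s)\,ds+\sqrt2\,dB_s$ until time $T_m=4\sigma^2\log m$.
> 3. Set $Y_m=W_{T_m}$ and update the running mean.

**Proposition 2.** *Let $L_m$ be the total variation error of step $m$ when it is given an exactly distributed history. For every $p$, $\sigma$ and $M\ge1$,*
$$\sum_{m\ge2}\mathbb EL_m\le4\sqrt d,\qquad\sum_{m>M}\mathbb EL_m\le\frac{4d}M.$$
*If the input has law $p*\mathcal N(0,\sigma^2I/M)$, the algorithm can be coupled with $X\sim p$ so that its running mean converges to $X$ with probability at least $1-4d/M$.*

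*Proof.* Take $\sigma=1$. Lemma 2 gives $\mathbb EL_m\le3\Delta_m+m^{-2}$, so by (4.1) the tail sum is at most $(3d+1)/M$. With $M=\lceil2\sqrt d\rceil$, the full sum is at most $M-1+4d/M\le4\sqrt d$.

For the last claim, couple each step maximally with the exact chain until their first disagreement. The probability that they ever disagree is at most the tail sum. The exact running mean converges to $X$ almost surely. ∎

## 5 Conclusion

For general targets, "once log-concave, always log-concave" splits into two sharp statements. Exact log-concavity propagates at the price of a factor $d$ in noise variance. Approximate log-concavity needs no hypothesis, and fails at order $\sqrt d$ steps in the worst case.

Two limitations remain. **(I)** We count exceptional steps along the exact chain, and do not show how to sample them. Algorithm 1 also assumes exact scores and continuous time. Theorem 4 is a lower bound on log-concave approximation, and we do not claim a matching one for Langevin dynamics. **(II)** Our bounds are sharp for sums over steps. We do not determine the worst-case value of $\mathbb ED_m$ at one prescribed step.

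## Appendix A: Proofs for Section 3

We use the following fact twice. If $\mathbb Ee^{r\zeta}\le Ke^{vr^2/2}$ for all real $r$, then integrating over $r\sim\mathcal N(0,\theta/v)$ gives
$$\mathbb Ee^{\theta\zeta^2/(2v)}\le K(1-\theta)^{-1/2},\qquad0<\theta<1. \tag{A.1}$$

### A.1 Theorem 2, upper bound

Take $\sigma=1$, so that $V(1)\le1$. Let $\nu=p_{m,h}$, and let $\mu=p_{1,g}$ have the same mean $a$. Let $\lambda$ be the top eigenvalue of $\Sigma_m(h)$, with unit eigenvector $u$, and put $\zeta=\langle u,X-a\rangle$. By (2.2),
$$\lambda\le d,\qquad\mathrm{KL}(\nu\|\mu)\le\tfrac{m-1}2(d-\lambda).$$
Every exponential tilt of $\mu$ has covariance at most $I$, so $\mathbb E_\mu e^{r\zeta}\le e^{r^2/2}$. Apply the entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$ to $f=\theta\zeta^2/2$. With (A.1), it gives
$$\theta\lambda\le(m-1)(d-\lambda)+\log\frac1{1-\theta}.$$
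For $\theta=1-1/d$ the left side is at least $\lambda-1$. Hence $m\lambda\le(m-1)d+1+\log d$. ∎

### A.2 Theorem 2, lower bound

We may assume that $d$ is large. We hide two atoms in a hole cut out of a Gaussian. Put
$$\sigma^2=1+\frac1d,\qquad s=\frac{m-1}{\sigma^2},\qquad\rho^2=d-4\sqrt{d\log d},$$
and let $B$ be the centered ball of radius $\rho$. The bound $\mathbb P(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}$ (Laurent and Massart, 2000) gives $\gamma(B)\le d^{-4}$. Choose $z$ with $(1+s)\|z\|^2=s\rho^2-6\log d$, and define
$$\mu=\mathbf 1_{B^c}\gamma+d^{-2}e^{-\|z\|^2/2}(\delta_z+\delta_{-z}),\qquad p(dx)\propto e^{\|x\|^2/(2\sigma^2)}\mu(dx).$$
The last measure is finite because $\sigma>1$.

*The first step.* We have $\int e^{\langle h,x\rangle}\mu(dx)=e^{\|h\|^2/2}F(h)$, where
$$F(h)=1-\gamma(B-h)+d^{-2}\bigl(e^{-\|h-z\|^2/2}+e^{-\|h+z\|^2/2}\bigr).$$
Among balls of a given radius, the centered one has the largest Gaussian measure, so $\gamma(B-h)\le d^{-4}$. With $N\sim\gamma$, the first two derivatives of $\gamma(B-h)$ in a unit direction $u$ are
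$$\mathbb E[\mathbf 1_B(N+h)\langle u,N\rangle]\quad\text{and}\quad\mathbb E[\mathbf 1_B(N+h)(\langle u,N\rangle^2-1)].$$
Both are $O(d^{-2})$ by Cauchy–Schwarz. So $F-1$ and its first two directional derivatives are uniformly $O(d^{-2})$. Since $\Sigma_{1/\sigma^2}=I+\nabla^2\log F$, we get $V(1/\sigma^2)\le1+O(d^{-2})<\sigma^2$. Thus $\pi_1$ is log-concave.

*Step $m$.* The measure $p_{m/\sigma^2,0}$ is symmetric and proportional to $e^{-s\|x\|^2/2}\mu$. Before normalization, its continuous part has mass at most $e^{-s\rho^2/2}$, and its atoms have total mass $2d\,e^{-s\rho^2/2}$. Therefore
$$V(m/\sigma^2)\ge\Bigl(1-\frac1{2d}\Bigr)\|z\|^2.$$
Since $s/(1+s)=(m-1)/(m+1/d)$, we have $\|z\|^2=(1-1/m)d-O(\sqrt{d\log d})$, uniformly in $m$. ∎

## Appendix B: Proofs for Section 4

In the setting of the two lemmas, write $\pi=e^\phi\gamma$, where
$$\phi(y)=\log\mathbb Ee^{\langle y,X\rangle-\|X\|^2/2}.$$
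Let $\nu_y$ be the posterior given $Y_1=y$. Its mean is $a_y=\nabla\phi(y)$.

Put $\chi=e^{\phi/2}$ and $H^2=\int(1-\chi)^2d\gamma$. Then $\int\chi^2d\gamma=1$ and $\int\|\nabla\chi\|^2d\gamma=\varepsilon_1/4$. The Gaussian Poincaré inequality $\operatorname{Var}_\gamma f\le\int\|\nabla f\|^2d\gamma$ gives
$$H^2=2\Bigl(1-\int\chi\,d\gamma\Bigr)\le2\operatorname{Var}_\gamma\chi\le\varepsilon_1/2. \tag{B.1}$$

### B.1 Lemma 1

We leave $\phi$ unchanged on the set
$$G=\Bigl\{y:\ \phi(y)\le1,\ \ \mathbb E_{\nu_y}[XX^\top]\preceq I/5\Bigr\}$$
and redefine it elsewhere. This set need not be convex.

*Step 1: $G$ has large measure.* Given $Y_1$, let $\lambda$ and $u$ be the top eigenvalue and a unit top eigenvector of the posterior covariance. Conditionally on $Y_1$, the variable $\langle u,Y_2\rangle$ has variance $1+\lambda$. Its covariance with $\langle u,\hat x_2\rangle$ equals its covariance with $\langle u,X\rangle$, which is $\lambda$. By Cauchy–Schwarz,
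$$\mathbb E\bigl[\|\hat x_2-\hat x_1\|^2\mid Y_1\bigr]\ge\frac{\lambda^2}{1+\lambda}.$$
Hence $\mathbb P(\lambda>1/10)\le110\varepsilon_2$. Also $\mathbb P(\|\hat x_1\|^2>1/10)\le10\varepsilon_1$. On $\{\phi>1\}$ we have $\chi^2\le7(\chi-1)^2$, so $\pi(\phi>1)\le7H^2$. Combining these bounds with (B.1) and the inequality $1\le2\chi^2+2(1-\chi)^2$,
$$\pi(G^c)\le14\varepsilon_1+110\varepsilon_2,\qquad\gamma(G^c)\le2\pi(G^c)+\varepsilon_1. \tag{B.2}$$
If $G$ is empty, the bound in the lemma exceeds one and there is nothing to prove.

*Step 2: a two-point inequality on $G$.* Let $y,z\in G$, and let $f_y,f_z$ be the densities of $\nu_y,\nu_z$ with respect to the law of $X$. For a unit vector $u$,
$$\langle u,a_z-a_y\rangle=\mathbb E\Bigl[\langle u,X\rangle\bigl(\sqrt{f_z}+\sqrt{f_y}\bigr)\bigl(\sqrt{f_z}-\sqrt{f_y}\bigr)\Bigr]\le\frac2{\sqrt5}\sqrt{\mathrm{KL}(\nu_y\|\nu_z)}.$$
Here we used Cauchy–Schwarz, the definition of $G$, and $\mathbb E(\sqrt{f_z}-\sqrt{f_y})^2\le\mathrm{KL}(\nu_y\|\nu_z)$. Computing the divergence in this exponential family gives
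$$\phi(z)-\phi(y)-\langle a_y,z-y\rangle\ge\tfrac54\|a_z-a_y\|^2. \tag{B.3}$$

*Step 3: extension.* Inequality (B.3) is the smooth convex interpolation condition of Taylor et al. (2017), and we adapt their duality argument. Define
$$\Gamma(a)=\sup_{z\in G}\Bigl\{\langle z,a\rangle-\phi(z)+\tfrac54\|a-a_z\|^2\Bigr\}\quad\text{if }\|a\|^2\le\tfrac15,$$
and $\Gamma(a)=+\infty$ otherwise. For $y\in G$ we have $\Gamma(a)\ge\langle y,a\rangle-\phi(y)$ for all $a$. Equality holds at $a=a_y$, by (B.3) and $\|a_y\|^2\le1/5$. So the convex conjugate $\psi=\Gamma^*$ agrees with $\phi$ on $G$.

The function $\Gamma$ is proper, lower semicontinuous and $5/2$-strongly convex. Hence $\psi$ is convex with a $2/5$-Lipschitz gradient. Moreover $\|\nabla\psi\|^2\le1/5$, since $\nabla\psi$ takes values in the domain of $\Gamma$.

*Step 4: truncation.* Let $\Theta(r)$ equal $r$ for $r\le1$, equal $r-(r-1)^2/2$ on $[1,2]$, and equal $3/2$ for $r\ge2$. Then $0\le\Theta'\le1$ and $-1\le\Theta''\le0$, so almost everywhere
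$$-I/5\preceq\nabla^2(\Theta\circ\psi)\preceq2I/5.$$
The density $q=Z^{-1}e^{\Theta\circ\psi}\gamma$ therefore satisfies $3I/5\preceq-\nabla^2\log q\preceq6I/5$, and is well-conditioned.

We have $q=\pi/Z$ on $G$, and $Z\le1+\delta$ with $\delta=e^{3/2}\gamma(G^c)$. Thus $\int\min\{\pi,q\}\ge\pi(G)/(1+\delta)$. By (B.2),
$$\mathrm{TV}(\pi,q)\le\pi(G^c)+\delta\le10\pi(G^c)+5\varepsilon_1\le1100(\varepsilon_1+\varepsilon_2).\qquad∎$$

### B.2 Lemma 2

The smooth convex function $\phi$ lies between $-\mathbb E\|X\|^2/2$ and $\|y\|^2/2$, so its gradient grows at most linearly. The diffusion is therefore nonexplosive. Its semigroup $P_s$ is symmetric in $L^2(\pi)$, with Dirichlet form $\mathcal E(f)=\int\|\nabla f\|^2d\pi$.

We prove a weak Poincaré inequality in the sense of Röckner and Wang (2001); see Huang et al. (2024) for their use in sampling. Let $f$ be smooth with $|f|\le1$, and put $b=\int f\chi\,d\gamma\in[-1,1]$. The Gaussian Poincaré inequality gives
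$$\int(f\chi-b)^2d\gamma\le2\mathcal E(f)+\varepsilon_1/2.$$
With (B.1), it follows that
$$\operatorname{Var}_\pi f\le\int(f\chi-b\chi)^2d\gamma\le2\int(f\chi-b)^2d\gamma+2H^2\le4\mathcal E(f)+2\varepsilon_1.$$

Fix a Borel set $A$, and let $v(s)=\operatorname{Var}_\pi(P_s\mathbf 1_A)$. For $s>0$,
$$v'(s)=-2\mathcal E(P_s\mathbf 1_A)\le-\tfrac12\bigl(v(s)-2\varepsilon_1\bigr),$$
so $v(T)\le2\varepsilon_1+e^{-T/2}$.

The function $g=P_T\mathbf 1_A-\pi(A)$ satisfies $|g|\le1$ and $\int g\chi^2d\gamma=0$. Writing $1-\chi^2=(1-\chi)^2+2\chi(1-\chi)$ and using Cauchy–Schwarz,
$$|\mathbb P(W_T\in A)-\pi(A)|=\Bigl|\int g(1-\chi^2)\,d\gamma\Bigr|\le H^2+2H\sqrt{v(T)}\le2H^2+v(T).$$
This is at most $3\varepsilon_1+e^{-T/2}$. ∎

### B.3 Theorem 4

Throughout, $n$ is a sufficiently large multiple of $36000$, and $3600\le R^2\le360000$.

*Step 1: a code.* There is a binary linear code of length $n$ and dimension $n/2$ whose minimum distance and dual distance both exceed $n/10$. Indeed, at most $2^{0.47n}$ words have weight at most $n/10$. Each nonzero word lies in a uniformly random subspace of dimension $n/2$ with probability at most $2^{-n/2}$, and the same holds for the dual subspace.

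Embed the code in $\{\pm n^{-1/2}\}^n$, and let $\xi$ be uniform on it. Codewords are unit vectors, and distinct codewords satisfy
$$\langle x,x'\rangle\le0.8,\qquad\|x-x'\|^2\ge0.4. \tag{B.4}$$
By the dual distance, any $n/10$ coordinates of $\xi$ are independent and symmetric.

For a unit vector $u$, put $S=\sqrt n\langle u,\xi\rangle$. If $2j\le n/10$, then $\mathbb ES^{2j}\le(2j-1)!!$, as for independent signs. Otherwise,
$$\mathbb ES^{2j}\le n^j\le(20j)^j\le60^j(2j-1)!!.$$
Using $e^r\le2\cosh r$ and summing the series gives
$$\mathbb Ee^{\langle h,\xi\rangle}\le2e^{30\|h\|^2/n}. \tag{B.5}$$
The law of one block is
$$b_R=(1-n^{-2})\operatorname{Law}(R\xi)+n^{-2}\mathcal N(0,\tau^2I_n),\qquad\tau^2=120R^2/n.$$

*Step 2: the early conditionals.* Suppose $t\tau^2\le1$, and put $v=\tau^2/(1+t\tau^2)\ge\tau^2/2$. Let
$$Z(h)=\int e^{\langle h,x\rangle-t\|x\|^2/2}\,b_R(dx).$$
The Gaussian component contributes $n^{-2}(1+t\tau^2)^{-n/2}e^{v\|h\|^2/2}$. By (B.5), the code contributes at most $2e^{\tau^2\|h\|^2/4}$. Thus
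$$n^{-2}e^{-nt\tau^2/2}\le Z(h)\,e^{-v\|h\|^2/2}\le3.$$
Under $(b_R)_{t,h}$, the variable $\zeta=\langle u,X-vh\rangle$ therefore satisfies
$$\mathbb Ee^{r\zeta}=e^{-rv\langle u,h\rangle}\frac{Z(h+ru)}{Z(h)}\le Ke^{vr^2/2},\qquad K=3n^2e^{nt\tau^2/2}.$$
By (A.1) with $\theta=1/2$ and Jensen's inequality, $\mathbb E\zeta^2\le4v\log(\sqrt2K)$. For this block,
$$V(t)\le4\tau^2\log(5n^2)+2nt\tau^4.$$
Since $\tau^2=O(1/n)$, there is an absolute $c_1>0$ such that $V(t)\le1/2$ for all $t\le c_1n$.

*Step 3: time spent undecided.* Observe $h_s=s\xi+B_s$, where $B$ is an independent Brownian motion. The posterior weights are $w_s(x)\propto e^{\langle h_s,x\rangle}$. Let $f(s)$ be the probability that some weight lies in $[1/3,2/3]$. We claim that
$$\int_{n/5}^{10n}f(s)\,ds\ge\frac13. \tag{B.6}$$

The weights satisfy the filtering equation
$$dw_s(x)=w_s(x)\langle x-a_s,d\tilde B_s\rangle,$$
where $a_s$ is the posterior mean and $\tilde B$ is the innovation Brownian motion. Since $\|x-a_s\|\le2(1-w_s(x))$, each weight has quadratic variation at rate at most $1/4$.

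Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\mathbf 1_{[1/3,2/3]}$, and put $F(s)=\mathbb E\sum_x\Phi(w_s(x))$. At most three weights lie in $[1/3,2/3]$, so Itô's formula gives
$$F(10n)-F(n/5)\le\frac38\int_{n/5}^{10n}f(s)\,ds.$$

At the left endpoint, $\mathbb E\xi=0$ and Jensen's inequality give $\sum_xe^{\langle h,x\rangle}\ge2^{n/2}$. Since $\Phi(w)\le w^2$,
$$F(s)\le\mathbb E\sum_xw_s(x)^2=\mathbb Ew_s(\xi)\le2^{-n/2}\,\mathbb Ee^{\langle h_s,\xi\rangle}=2^{-n/2}e^{3s/2}.$$
So $F(n/5)\to0$ as $n\to\infty$.

At the right endpoint, use $w_s(x)\le\sqrt{w_s(x)/w_s(\xi)}$. Given $\xi$, this square root has expectation $e^{-s\|x-\xi\|^2/8}$. By (B.4),
$$\mathbb E[1-w_s(\xi)]\le2^{n/2}e^{-s/20}.$$
Hence $F(10n)\ge\Phi(1)-o(1)=1/6-o(1)$. The integral in (B.6) is therefore at least $4/9-o(1)$, which proves the claim.

*Step 4: an undecided block is far from log-concave.* Call a block *split* after $m$ measurements if both of the following hold:

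- its Gaussian component has posterior probability at most $1/300$;
- given the code component, some codeword $x$ has posterior probability in $[1/3,2/3]$.

Project the next measurement of a split block onto $x$. We have $0.05R\ge3$, and a standard normal variable exceeds $3$ in absolute value with probability below $1/300$. By (B.4), the law of the projection is within $1/150$ in total variation of a law $\rho$ that gives mass at least $1/3$ to each of
$$[-1.05R,\,0.85R]\quad\text{and}\quad[0.95R,\,1.05R],$$
and no mass to the gap between them.

Suppose that a log-concave density on the line is within $\delta$ of $\rho$. It reaches the height $(1/3-\delta)/(1.9R)$ in both intervals, so it is at least that high throughout the gap. Thus $\delta\ge(1/3-\delta)/19$, that is, $\delta\ge1/60$.

Projections preserve log-concavity and do not increase total variation. So if any block is split, $\pi_{m+1}$ is at distance at least $1/60-1/150=1/100$ from every log-concave density.

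*Step 5: staggering the blocks.* Let $L=\lceil C_0\max\{M,\sqrt d\}\rceil$ and $n=36000L$, where the absolute constant $C_0\ge1$ ensures $c_1n\ge M$. For $d$ large and $M\le cd$, we have $n\le d$. With $k=\lfloor d/n\rfloor$, take
$$p=b_{R_1}\otimes\cdots\otimes b_{R_k}\otimes\delta_0,$$
where the last factor fills the remaining coordinates. Posteriors factor over the blocks, so Step 2 proves the first assertion for every choice of radii.

Now draw $R_1^2,\dots,R_k^2$ independently and uniformly from $[3600,360000]$, and fix $L\le m<2L$. Given the radius $R$ and the code component, $R$ times the sum of a block's first $m$ measurements has the law of $h_{mR^2}$. The time $mR^2$ is uniform on an interval that contains $[n/5,10n]$ and has length at most $20n$. By (B.6), the second condition for being split holds with probability at least $(1-n^{-2})/(60n)$.

The posterior probability of the Gaussian component has mean $n^{-2}$, so the first condition fails with probability at most $300n^{-2}$. Each block is therefore split with probability at least $1/(100n)$, independently of the other blocks.

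By Step 4, the expected number of failing steps among $L+1,\dots,2L$, averaged over the radii, is at least
$$L\Bigl(1-\Bigl(1-\frac1{100n}\Bigr)^k\Bigr)\ge\frac L2\min\Bigl\{1,\frac k{100n}\Bigr\}\ge c\min\Bigl\{\sqrt d,\frac dM\Bigr\}.$$
Some fixed choice of radii achieves at least this average. ∎
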